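# A Short Analysis of Fast Streaming k-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Shindler, Wong, and Meyerson gave a one-pass algorithm that summarizes $n$ points by $\Theta(k\log n)$ centers whose cost is, with high probability, within a constant factor of the optimal $k$-means cost. We give a simpler, self-contained proof of this guarantee, including its limiting ratio $4\beta^2/(\beta-1)$, where $\beta$ is the factor by which the algorithm raises its facility cost. One potential function replaces the decomposition into rings and the concentration argument that follows it. One use of convexity replaces the union bound over all phases. The proof covers every $\beta>1$ and every constant in the memory bound, whereas the original calculation needs $\beta>5$.

## 1 Introduction

Given $n$ points in Euclidean space, the cost of a set $K$ of *facilities* is $\sum_x d(x,K)^2$, where $d(x,K)$ is the distance from $x$ to the closest facility. The $k$-means problem asks for $k$ facilities of minimum cost $C^*$. A streaming algorithm sees the points once, in an arbitrary fixed order, and can keep only a few of them.

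The algorithm of Shindler, Wong, and Meyerson [10] keeps $\kappa=\Theta(k\log n)$ facilities. It runs online facility location until its memory is full. It then multiplies the facility cost by $\beta$ and starts a new *phase*, in which the weighted centers of mass of the current clusters are fed in ahead of the rest of the stream. Their main theorem [10, Theorem 3] says that the facilities held at the end cost $O(C^*)$ with high probability, and that the guarantee approaches $\frac{4\beta^2}{\beta-1}C^*$ when $\beta$ and $\kappa/(k\log n)$ are large. We reprove both claims for the same algorithm.

### 1.1 Our Contributions

We keep the plan of [10], which is to bound the service cost paid up to a critical phase and then show that the algorithm halts by that phase. We replace its three probabilistic arguments.

- **Counting facilities.** In [10], each optimal cluster is cut into rings, the first facility of each ring is counted separately, neighboring rings are charged to one another, and Chernoff bounds are invoked for the resulting dependent trials. We follow one product of $k$ truncated squared distances. A two-case check gives the count, its tail bound, and the constant 4 together, directly for weighted points (Lemma 3).
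- **Service cost of a phase.** Two inductions and an integral become a one-line inequality (Lemma 1).
- **Summing over phases.** A union bound with a different slack for each phase becomes one application of convexity.

The only tail bound we use is Markov's inequality, and we assume no result about facility location.

The facility count in [10, Appendix B] contains a term larger than $4\kappa/(\beta-1)$, so it cannot establish halting for $\beta\le5$. A short counting argument (Section B.3) gives the $O(C^*)$ bound for all parameters. It is not needed when $\beta$ and the memory constant are large.

### 1.2 Previous Work

Online facility location and its analysis by rings are due to Meyerson [9]. Charikar, O'Callaghan, and Panigrahy [3] ran it in phases to solve streaming $k$-median. Braverman et al. [2] proved high-probability bounds, treated $k$-means, and reduced the memory to $O(k\log n)$. The algorithm of [10] simplifies theirs. Our Lemma 2 is the center-of-mass accounting of [10], reproved here.

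There are short ring analyses of related algorithms. Liberty, Sriharsha, and Sviridenko [8] obtain bounds in expectation for an algorithm that never merges facilities and so uses more of them. Lang [7] analyzes an algorithm with a separate compression step and a test on the service cost. Braverman, Lang, Levin, and Rudoy [1] obtain a $(2+\epsilon)$-bicriterion solution for $k$-median with another algorithm. These results do not give the theorem considered here.

Measuring progress by the distance from an optimal center to the nearest open facility appears in the work of Fotakis [5]. The closest argument to our Lemma 3 is that of Cohen, Gribelyuk, Manurangsi, and Stemmer [4] on adaptive inputs. They separate steps that can be charged to a reference solution from steps at which an opening shrinks a radius by a constant factor. Our two cases are of the same kind, and we combine them in a single exponential moment. Lemma 1 is an instance of the standard exponential-moment method, and the use of convexity for dependent averages goes back to Hoeffding [6].

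## 2 Algorithm and Theory

A *run* with facility cost $f$ processes a fixed sequence of *items* $(x,w)$, which are points with weights $w\ge1$ summing to at most $n$. If $K$ is the current set of facilities, the next item opens a facility at $x$ with probability
$$p=\min\{1,\;w\,d(x,K)^2/f\},\qquad d(x,\emptyset)=\infty .$$
Otherwise it is assigned to a nearest facility and pays the *service cost* $w\,d(x,K)^2$. Since this requires $p<1$, the payment equals $pf$ and is less than $f$. A run may start from any set $K$, and may be stopped early by any rule depending on its past.

Each stream point is an item of weight one that represents itself. A facility represents all the stream points represented by the items opened at it or assigned to it.

**Algorithm 1** The streaming stage of [10]

Let $f_i=\beta^i/(k(1+\log n))$. For $i=0,1,2,\dots$, phase $i$ is as follows.

1. The input is the items left by the previous phase, if any, followed by the unread stream.
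2. Starting from $K=\emptyset$, perform a run with facility cost $f_i$ until $|K|=\kappa$ or the input ends.
3. If the whole stream has been read, output $K$. Otherwise turn each facility into an item, located at the center of mass of the points it represents and weighted by their number.

The logarithm may be natural or binary. We write $\kappa$ for the number of facilities that ends a phase, which is one more than the parameter in [10]. A phase always processes all $\kappa$ inherited items, since each opens at most one facility. The later reduction from $\kappa$ facilities to $k$ is not part of the theorem.

Throughout, $n\ge3$, the constants $\beta>1$ and $c>0$ are fixed, and $\kappa\ge ck\ln n$. *With high probability* means with failure probability at most $an^{-b}$, where $a,b>0$ depend only on the fixed constants. Let $S_i$ be the service cost paid in phase $i$, or zero if that phase never starts, and put $V_m=S_0+\dots+S_{m-1}$. The next two theorems are proved in the appendix.

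**Theorem 1.** *The cost of the output is at most the total service cost paid. For every fixed $m\ge0$ and $\epsilon>0$,*
$$\Pr\Big[V_m>(1+\epsilon)\frac{\kappa f_m}{\beta-1}\Big]\le\Big(\frac{1+\epsilon}{e^{\epsilon}}\Big)^{\kappa}.$$

Given $z>0$, the *critical phase* is the least $r\ge0$ with $\kappa f_r\ge zC^*$. This index is not random.

**Theorem 2.** *There is a constant $z=z(\beta,c)$ such that, with high probability, the algorithm halts in or before the critical phase. Any given $z>4$ will do once $\beta$ and $c$ exceed a threshold depending only on $z$.*

The choice of $f_0$ amounts to taking 1 as a lower bound on $C^*$. Such a normalization is implicit in [10] and is necessary: on data scaled down far enough, the algorithm is nearly certain to open only one facility. Without it, the main theorem holds with $\max\{C^*,1\}$ in place of $C^*$, by the same proof.

**Theorem 3.** *Suppose $C^*\ge1$. With high probability, the output of Algorithm 1 costs $O(C^*)$. Moreover, for every $\epsilon>0$ there is a $B$ such that, if $\beta,c\ge B$, then with high probability the output costs at most*
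$$(4+\epsilon)\frac{\beta^2}{\beta-1}\,C^* .$$

*Proof.* By Theorems 1 and 2, with high probability the output costs at most $V_{r+1}$. If $r\ge1$, then $\kappa f_{r+1}=\beta^2\kappa f_{r-1}<\beta^2zC^*$. So for any fixed $\epsilon'>0$, Theorem 1 gives with high probability
$$V_{r+1}\le(1+\epsilon')\,z\,\frac{\beta^2}{\beta-1}\,C^*.$$
This is $O(C^*)$. For the second claim, choose $z>4$ and $\epsilon'$ with $(1+\epsilon')z\le4+\epsilon$.

In the boundary case $r=0$, Appendix C gives $V_1\le24C^*$ with high probability, and $24<4\beta^2/(\beta-1)$ for $\beta\ge5$. □

## A Proof of Theorem 1

We first show that a run cannot pay much service cost without opening many facilities.

**Lemma 1.** *If a run opens $N$ facilities and pays service cost $S$, then for $0<\lambda<1$,*
$$E\big[e^{\lambda S/f}(1-\lambda)^N\big]\le1 .$$

*Proof.* The quantity in brackets starts at 1. A step with opening probability $p$ multiplies it, in conditional expectation, by
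$$(1-\lambda)p+(1-p)e^{\lambda p}\;\le\;(1-\lambda)p+(1-p)^{1-\lambda}\;\le\;1,$$
using $(1-p)e^p\le1$ and then Bernoulli's inequality. □

At any moment, let $\pi(x)$ be the location of the facility or unprocessed item that represents the stream point $x$.

**Lemma 2.** *The sum $\sum_x\|x-\pi(x)\|^2$ never exceeds the service cost paid so far.*

*Proof.* The sum starts at zero, and openings do not change it. If a group $G$ of $w$ points has center of mass $\mu$, then for every $y$,
$$\sum_{x\in G}\|x-y\|^2=\sum_{x\in G}\|x-\mu\|^2+w\|\mu-y\|^2 .$$
Every item lies at the center of mass of its points, so an assignment increases the sum by exactly its service cost. By the same identity, step 3 cannot increase the sum. □

At termination every $\pi(x)$ is a facility, so Lemma 2 gives the first claim of Theorem 1.

The second claim is trivial for $m=0$. Otherwise let $T=\sum_{i<m}f_i\le f_m/(\beta-1)$. A phase opens at most $\kappa$ facilities, so Lemma 1, applied conditionally on the earlier phases, gives $E[e^{\lambda S_i/f_i}]\le(1-\lambda)^{-\kappa}$. Since $V_m/T$ is a weighted average of the ratios $S_i/f_i$, convexity gives
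$$E\big[e^{\lambda V_m/T}\big]\le\sum_{i<m}\frac{f_i}{T}\,E\big[e^{\lambda S_i/f_i}\big]\le(1-\lambda)^{-\kappa}.$$
With $\lambda=\epsilon/(1+\epsilon)$, Markov's inequality yields $\Pr[V_m>(1+\epsilon)\kappa T]\le e^{-\epsilon\kappa}(1+\epsilon)^\kappa$. □

## B Proof of Theorem 2

Fix an optimal set $O$ of $k$ centers for the whole stream. The *input cost* of a run is $D=\sum w\,d(x,O)^2$, summed over its entire sequence of items.

At the start of phase $r$ we have $d(\pi(x),O)\le d(x,O)+\|x-\pi(x)\|$ for every stream point $x$. By the triangle inequality in $\ell_2$ and Lemma 2, the input cost $D_r$ of that phase satisfies
$$\sqrt{D_r}\le\sqrt{C^*}+\sqrt{V_r}. \tag{1}$$

### B.1 Counting facilities

For $\Delta>1$, put $A(\Delta)=2(\Delta^2-1)/\ln\Delta$. Note that $A(\Delta)\to4$ as $\Delta\to1$.

**Lemma 3.** *Fix $\Delta>1$. With probability at least $1-n^{-k}$, the number $N$ of facilities opened by a run of input cost $D$ satisfies*
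$$N\le\frac{2k\ln n}{\ln\Delta}+A(\Delta)\Big(\frac Df+1\Big).$$

*Proof.* With $N$ counting the openings so far, define
$$\Phi=\Delta^N\prod_{o\in O}\rho_o,\qquad \rho_o=\min\Big\{1,\ \frac{d(o,K)^2}{f}+\frac1n\Big\}.$$
Each $\rho_o$ lies in $[1/n,1]$ and never increases, and initially $\Phi\le1$. Consider the next item $(x,w)$. Let $o$ be its nearest center in $O$, and put $u=d(x,o)^2/f+1/n$. The potential changes only if $x$ opens.

*Case 1: $\rho_o\ge\Delta u$.* Opening $x$ brings $\rho_o$ down to at most $u$, which cancels the new factor $\Delta$. So $\Phi$ does not increase.

*Case 2: $\rho_o<\Delta u$.* The opening probability satisfies $p\le2w(u+\rho_o)$. This is trivial if $\rho_o=1$, and otherwise follows from $d(x,K)^2\le2d(x,o)^2+2d(o,K)^2$. Hence $p\le2(\Delta+1)wu$, and in conditional expectation $\Phi$ is multiplied by at most
$$1+(\Delta-1)p\le e^{2(\Delta^2-1)wu}.$$

The numbers $wu$ are not random, and they sum to at most $D/f+1$. Therefore $E[\Phi]\le e^{2(\Delta^2-1)(D/f+1)}$ at the end of the run. By Markov's inequality, with probability at least $1-n^{-k}$,
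$$\Delta^N\le n^k\Phi\le n^{2k}e^{2(\Delta^2-1)(D/f+1)}.$$
Taking logarithms proves the lemma. □

### B.2 Large parameters and the constant 4

Given $z>4$, fix $\Delta>1$ with $A(\Delta)<z$. By Theorem 1, $V_r\le2\kappa f_r/(\beta-1)$ with high probability. Condition on any history of the earlier phases in which this holds and phase $r$ starts. The input of phase $r$ is then fixed. By (1), Lemma 3, and the bounds $C^*\le\kappa f_r/z$ and $\kappa\ge ck\ln n\ge c$, with high probability this phase opens $N$ facilities, where
$$\frac N\kappa\le\frac{2}{c\ln\Delta}+A(\Delta)\left[\Big(\frac1{\sqrt z}+\sqrt{\frac2{\beta-1}}\Big)^2+\frac1c\right].$$
As $\beta$ and $c$ grow, the right side decreases to $A(\Delta)/z<1$. Beyond a threshold depending only on $z$ we thus have $N<\kappa$, so phase $r$ finishes the stream. This proves the second claim of Theorem 2.

### B.3 All parameters

For arbitrary $\beta$ and $c$ we need a better bound on $V_r$. It comes from the fact that a full phase merges only as many inherited items as it opens facilities at stream points.

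For $\eta>0$, take $\ln\Delta=6/(c\eta)$ in Lemma 3 and put $\theta(\eta)=\eta/(3A(\Delta))$. We may assume that $n$ is large enough that $A(\Delta)\le\eta\kappa/3$. Then, for any run,
$$D\le\theta(\eta)\,\kappa f\quad\Longrightarrow\quad N\le\eta\kappa\ \text{ with high probability.} \tag{2}$$
Choose constants, in this order,
$$\theta_0=\theta(1/2),\qquad \eta=\frac{(\beta-1)\theta_0}{24},\qquad h\in\mathbb N\text{ with }2\beta^{-h}\le\eta,\qquad z=\max\Big\{\frac4{\theta_0},\frac{\beta^h}{\theta(\eta)}\Big\}.$$

Consider a phase $i$ with $r-h\le i<r$, and condition on the history until its inherited items have been processed. The rest of the phase is a run on original stream points, so its input cost is at most $C^*\le\theta(\eta)\kappa f_i$. Suppose this run opens $M$ facilities and pays service cost $R$. With high probability,
$$M\le\eta\kappa\qquad\text{and}\qquad R\le2f_i(M+\eta\kappa).$$
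The first bound is (2). The second fails with probability at most $e^{-\eta\kappa}$, by Lemma 1 with $\lambda=1/2$ and Markov's inequality.

If phase $r$ starts, then phase $i$ ended with exactly $\kappa$ facilities. For $i\ge1$, this means that $\kappa-M$ of its $\kappa$ inherited items opened and the other $M$ paid less than $f_i$ each. Phase 0 inherits nothing. In either case,
$$S_i\le R+Mf_i\le5\eta\kappa f_i .$$

By Theorem 1, with high probability the phases before $r-h$, if any, pay at most $2\beta^{-h}\kappa f_r/(\beta-1)\le\eta\kappa f_r/(\beta-1)$ in total. We have used only a constant number of events. So with high probability, either the algorithm halts before phase $r$ or
$$V_r\le\frac{6\eta\kappa f_r}{\beta-1}=\frac{\theta_0\kappa f_r}{4}.$$
In the latter case, since also $C^*\le\theta_0\kappa f_r/4$, inequality (1) gives $D_r\le\theta_0\kappa f_r$. By (2), applied conditionally on the earlier phases, with high probability phase $r$ opens at most $\kappa/2$ facilities and therefore finishes the stream. □

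## C The Boundary Case

Phase 0 has input cost $C^*$. Let $N$ be the number of facilities it opens. Apply Lemma 1 with $\lambda=1/2$ and Markov's inequality, and then Lemma 3 with $\Delta=2$. With probability at least $1-2n^{-k}$,
$$\frac{S_0}{2f_0}\le N\ln2+k\ln n\le3k\ln n+6\Big(\frac{C^*}{f_0}+1\Big).$$
Since $f_0\,k(1+\ln n)\le1\le C^*$, we obtain $V_1=S_0\le12C^*+12\le24C^*$, as used in the proof of Theorem 3. □
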